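\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\code}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rrr}{\mathfrak{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\lp}{\mathrm{lp}}

\title{Optimal Size of Linear-programming Decoders\\
for Linear Codes over Large Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor depending only on the block length, the size of
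the smallest linear program (LP) which performs maximum-likelihood decoding of
a given linear code over a finite ring. For every code, the answer is the size
of the largest local code in its best cycle-free realization. Over $\F_q$ this
is $q^{\kappa}$, where $\kappa$ is the treewidth of the code. In particular,
an $[n,k]$ Reed--Solomon code of fixed length needs
$\Theta(q^{\min\{k,n-k+1\}})$ inequalities. The lower bound allows arbitrary
auxiliary variables. With a constant depending also on $\gamma$, it holds for
LPs which only approximate the optimum cost within a factor $\gamma$. We also
treat the relaxed decoder of Flanagan, Skachek, Byrne and Greferath. For a
Tanner graph with bounded degrees, no $4$-cycles, invertible edge labels and
$m$ checks of degree at least three, we prove that its smallest exact or
constant-factor approximate formulation has $\Theta(mq^2)$ inequalities.
\end{abstract}

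\section{Introduction}

In coded modulation, the alphabet of the code grows with the signal
constellation. The dependence of decoding complexity on the alphabet size $q$
is therefore a basic concern. For sum-product decoding of \emph{low-density
parity-check} (LDPC) codes, the fast Fourier transform reduces the work per
edge from $q^2$ to $O(q\log q)$; see~\cite{DF}.

\emph{Linear-programming} (LP) decoding~\cite{FWK} was extended to codes over
rings by Flanagan, Skachek, Byrne and Greferath~\cite{FSBG}. They expressed
\emph{maximum-likelihood} (ML) decoding as an LP over a polytope $\cK(\code)$.
Since the direct description of this polytope is very large, they replaced it
by a relaxation $\cQ$, with $O(q^d)$ constraints for each check of degree $d$.
This was reduced to $O(dq^2)$ in~\cite{FSBG2}. Further relaxations, of size
linear in $q$, were studied in~\cite{HY,LD}, and descriptions without auxiliary
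variables in~\cite{RH}. These works leave open how small a description of
either polytope can be.

There is a natural benchmark. Any realization of a code on a tree, for example
a trellis, yields an exact LP. The complexity of such realizations was studied
in~\cite{Forney,Kashyap,KT}, and it is measured by the \emph{treewidth} of the
code. Lower bounds for general LPs go back to Yannakakis~\cite{Y}. Bounds in
terms of treewidth are known for correlation polytopes~\cite{AFHMS} and for
suitably chosen $0/1$ sets~\cite{FMP}. Exponential bounds for certain fixed
systems of parity equations were recently proved in~\cite{PP}. These results
determine the exponent at best up to a constant factor, and they do not cover
an arbitrary given code.

In this work, we prove that for each fixed block length the best tree
realization gives an optimal LP, up to a constant factor, for \emph{every}
linear code over \emph{every} finite ring. The order of growth cannot be
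reduced by auxiliary variables, by a different embedding of the symbols, or by
settling for a constant-factor approximation. We then show that $\cQ$ requires
$\Omega(q^2)$ inequalities per check, for Tanner graphs with bounded degrees,
no $4$-cycles, invertible edge labels and check degrees at least three. Thus
the saving which the Fourier transform brings to message passing has no
counterpart in the size of the LP.

The results concern worst-case channel outputs and are asymptotic in the
alphabet. Our constants are very small, the reciprocal of an iterated
exponential in the block length (for $\cQ$, in the maximum degree). Some
dependence on the block length is unavoidable; see Section~\ref{sec:ex}.

The proof borrows several ideas. Testing a nonnegative factorization against a
randomly planted signed density follows~\cite{CLRS,KMR}. Splitting a set by
repeatedly fixing its most likely feature follows~\cite{GLMWZ,KMR}.
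Contradictory parity constraints are used as in~\cite{Grigoriev,GJW}, and
Lemma~\ref{lem:small} is an instance of the width duality of~\cite{AMNT,LMT}.
The plantings of~\cite{CLRS,KMR} need independent variables, which a general
code does not provide. We plant by means of random dual codewords instead. This
planting is linear, so an LP can learn about it from individual additive
characters, as the relaxations of~\cite{HY,LD} do. The main new step is to hide
the parity contradiction in a random perturbation which has small bias in the
sense of~\cite{NN}, and yet is sparse enough for the contradiction to survive.

\section{General Settings}

Let $\rrr$ be a ring with $q$ elements, let $n\ge3$, and put
$\cI=\{1,\dots,n\}$. Let $\code\ne\{0\}$ be a linear code of length $n$ over
$\rrr$. We only use the fact that $\code$ is an additive subgroup of $\rrr^n$.

For $A\subseteq\cI$, write $\bar A=\cI\setminus A$, and let $\code_A$ be the
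group of codewords supported in $A$. The \emph{width} of a partition $\pi$ of
$\cI$, in which empty parts are allowed, is
\[
W(\pi)=\frac{|\code|}{\prod_{A\in\pi}|\code_A|}\;.
\]
We have $\code_A+\code_B\subseteq\code_{A\cup B}$ and
$\code_A\cap\code_B=\code_{A\cap B}$. Hence $g(A)=\log|\code_A|$ satisfies
\begin{equation}\label{eq:super}
g(A\cup B)+g(A\cap B)\ge g(A)+g(B)\;.
\end{equation}
In particular, merging parts does not increase the width.

Let $T$ be a \emph{cubic tree} on $\cI$, that is, a tree with leaf set $\cI$
whose other vertices have degree three. Deleting an internal vertex $v$ induces
a partition $\pi_v$ of $\cI$. Put $E_v=\bigoplus_{A\in\pi_v}\code_A$ for an
internal vertex, and $E_i=\code_{\cI\setminus\{i\}}$ for a leaf $i$. Let
$N_v=|\code/E_v|$. Thus $N_v=W(\pi_v)$ at an internal vertex, and $N_i$ is the
number of values taken by the $i$-th code symbol.

\begin{definition}
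The \emph{tree complexity} of $\code$ is $N(\code)=\min_T\max_v N_v$, where $T$
ranges over the cubic trees on $\cI$ and $v$ over all vertices of $T$.
\end{definition}

The groups $\code/E_v$ are the local codes of the minimal realization on $T$.
For a linear code over $\F_q$ we have $N(\code)=q^{\kappa(\code)}$, where
$\kappa(\code)$ is the treewidth of the code~\cite[Section 2.1]{KT}.

\section{The Size of a Linear-Programming Decoder}

We consider vectors $f=(f_1\,|\cdots|\,f_n)$, where each $f_i$ is a probability
distribution on $\rrr$. A word $c$ is identified with the vector of point masses
at $c_1,\dots,c_n$, and $\cK(\code)$ is the convex hull of the codewords. This
is the polytope of~\cite{FSBG}, with the redundant coordinates $f_i(0)$ retained.

A \emph{cost} $\lambda$ consists of functions $\lambda_i:\rrr\to[0,\infty)$ for
$i\in\cI$, and we write
$\lambda(f)=\sum_{i,\alpha}\lambda_i(\alpha)f_i(\alpha)$. On a memoryless
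channel, $\lambda_i(\alpha)$ is $-\log p(y_i|\alpha)$ up to an additive
constant, and ML decoding minimizes $\lambda$ over $\code$. We use the general
LP model of~\cite{CLRS,BPZ}.

\begin{definition}
Let $\cX$ be a nonempty compact set of vectors $f$, and let $\gamma\ge1$. A
\emph{$\gamma$-approximate formulation} of $\cX$ consists of a polyhedron
$\mathcal P$, a point $x_f\in\mathcal P$ for every $f\in\cX$, and an affine
function $\tilde\lambda$ for every cost $\lambda$, such that
\[
\tilde\lambda(x_f)=\lambda(f)\quad(f\in\cX)\;,\qquad
\tilde\lambda(x)\ge\frac1\gamma\min_{f\in\cX}\lambda(f)\quad(x\in\mathcal P)\;.
\]
Its \emph{size} is the number of inequalities defining $\mathcal P$. Variables
and equations are not counted. The least size is denoted by $\lp_\gamma(\cX)$.
\end{definition}

Any polyhedron which projects onto $\cK(\code)$ gives a formulation of $\code$
with $\gamma=1$. Our main result is the following.

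\begin{theorem}\label{thm:main}
For all $n\ge3$ and $\gamma\ge1$ there is $\varepsilon(n,\gamma)>0$ such that
every nonzero linear code $\code$ of length $n$, over any finite ring, satisfies
\[
\varepsilon(n,\gamma)\,N(\code)\;\le\;\lp_\gamma(\code)\;\le\;(2n-2)\,N(\code)\;.
\]
The upper bound is achieved by a polytope which projects onto $\cK(\code)$.
\end{theorem}

The upper bound is the usual LP on a tree (see~\cite{WJ}). We include the
argument, since we work over rings.

\begin{proof}[Proof of the upper bound]
Take an optimal tree, which has $2n-2$ vertices. For each vertex $v$, introduce
a probability vector $w_v$ on $\code/E_v$. If an edge $vv'$ separates $A$ from
$\bar A$, then $\code_A\oplus\code_{\bar A}$ contains $E_v$ and $E_{v'}$. We
require $w_v$ and $w_{v'}$ to induce the same distribution modulo this subgroup.
Let $f_i$ be the distribution of the $i$-th symbol under $w_i$. The only
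inequalities are $w_v\ge0$, and every codeword gives a feasible point.

Conversely, given a feasible point, sample cosets outwards from a root leaf.
This produces a random coset of $E_v$ with law $w_v$ at every $v$, such that
adjacent cosets are compatible. It remains to show that compatible cosets have
a common element. We prove this for the subtree below each vertex $v$, by
induction. Take $c$ in the coset at $v$. For each child $v'$, with leaf set $A$
below it, take a common element $c'$ for its subtree, and write $c'-c=a+b$ with
$a\in\code_A$ and $b\in\code_{\bar A}$. Add all these words $a$ to $c$. The
result stays in the coset at $v$. It differs from each $c'$ by an element of
the corresponding $\code_{\bar A}$, which lies in $E_{v''}$ for every $v''$ in
the subtree of $v'$. This completes the induction.
\end{proof}

For the lower bound we use the factorization principle of~\cite{Y}.

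\begin{lemma}\label{lem:farkas}
Suppose that $\cX$ has a $\gamma$-approximate formulation of size $r$, and let
$\mathcal Y\subseteq\cX$ be finite and nonempty. There is a family $\mathcal U$
of at most $r+1$ functions $u:\mathcal Y\to[0,1]$, including the constant $1$,
with the following property. For every cost $\lambda$ and every
$0\le\rho\le\gamma^{-1}\min_{\cX}\lambda$, we have on $\mathcal Y$
\[
\lambda-\rho=\sum_{u\in\mathcal U}y_u\,u\;,\qquad\text{with}\quad
0\le y_u\le\max_{\mathcal Y}\lambda\;.
\]
\end{lemma}

\begin{proof}
By Farkas' lemma, $\tilde\lambda-\rho$ is, on $\mathcal P$, a nonnegative
combination of the constant $1$ and the slacks of the $r$ inequalities. Evaluate
these functions at the points $x_f$, $f\in\mathcal Y$. Discard those which vanish
identically, and scale the others to have maximum $1$. The bound on $y_u$ follows
by evaluating at a point where $u=1$.
\end{proof}

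Take $\cX=\mathcal Y=\code$, $\rho=0$, and the costs given by the indicators of
$c_i=\alpha$. They span a space of dimension $N_i$, so
\begin{equation}\label{eq:leaf}
r+1\ge N_i\quad\text{for all } i\in\cI\;.
\end{equation}
In particular $r\ge1$. Write $N=N(\code)$. If $N_i=N$ for some $i$, then
$r\ge N/2$ and we are done. \emph{In
Sections~\ref{sec:views}--\ref{sec:lower} we assume that $N_i<N$ for all $i$.}

We shall construct a random cost and a signed weight function on $\code$. On
average, the weight will assign a negative value to the nonnegative function
$\lambda-1/\gamma$, while each $u\in\mathcal U$ can account for only $O(1/N)$ of
this value. The following parameters depend only on $n$ and $\gamma$:
\begin{gather*}
\eta=\frac1{6n\gamma}\;,\qquad M=\lceil 2n^3/\eta\rceil\;,\\
\Phi=\{-M,\dots,M\}^n\;,\qquad \Psi=\{-2M,\dots,2M\}^n\;,\\
J=2|\Psi|\;,\qquad L=|\Phi|^{|\Phi|^J}+1\;.
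\end{gather*}

\section{Small Sets and Cheap Views}\label{sec:views}

In this section, we turn the absence of a better tree into a parity
contradiction which is locally consistent. The first lemma and its proof adapt
the duality argument of~\cite{AMNT,LMT}.

\begin{lemma}\label{lem:small}
The subsets of $\cI$ can be divided into \emph{small} and \emph{large} sets so
that:
\begin{enumerate}
\item singletons are small, and subsets of small sets are small;
\item every partition of width less than $N$ has a large part;
\item any two large sets intersect.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider families $\cS$ which contain the singletons and are closed under
subsets. An \emph{$\cS$-tree} is a tree with at least one edge, whose leaves are
labelled by members of $\cS$ partitioning $\cI$, and in which every internal
vertex induces a partition of width less than $N$.

If $\cS$ consists of the sets of size at most one, there is no $\cS$-tree.
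Otherwise, take the subtree spanned by the nonempty leaves, suppress vertices of
degree two, and split vertices of degree more than three. No width increases.
Since all $N_i<N$, the resulting cubic tree contradicts the definition of $N$.

Let $\cS$ be a maximal family with no $\cS$-tree, and call its members small.
Property 1 is clear. Property 2 holds because a counterexample would give an
$\cS$-tree in the form of a star.

Suppose that $A$ and $B$ are disjoint large sets. We may take both to be minimal
large sets. By maximality of $\cS$, there is an $(\cS\cup\{A\})$-tree $T_A$, and
$A$ labels exactly one of its leaves. Define $T_B$ in the same way. Choose $X$
with $A\subseteq X\subseteq\bar B$ maximizing $g(X)+g(\bar X)$. In $T_A$, replace
the label $A$ by $X$ and every other label $Y$ by $Y\setminus X$. The partition
$(Y_0,\dots,Y_p)$ at an internal vertex, where $A\subseteq Y_0$, becomes
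$(Y_0\cup X,Y_1\setminus X,\dots,Y_p\setminus X)$. Now
\begin{align*}
g(Y_0\cup X)-g(Y_0)&\ge g(X)-g(X\cap Y_0)\\
&\ge g(\bar X\cup Y_1\cup\dots\cup Y_p)-g(\bar X)\\
&\ge\sum_{j=1}^p\bigl(g(Y_j)-g(Y_j\setminus X)\bigr)\;.
\end{align*}
The first step is~(\ref{eq:super}). The second compares $X$ with the competitor
$X\cap Y_0$. The third applies~(\ref{eq:super}) as $Y_1,\dots,Y_p$ are added to
$\bar X$ one at a time. Hence no width increases.

Symmetrically, in $T_B$ replace $B$ by $\bar X$ and every other label $Y$ by
$Y\cap X$. Delete the two leaves formerly labelled $A$ and $B$, and join their
neighbors by an edge. The result is an $\cS$-tree, a contradiction.
\end{proof}

For $s\in\Z^n$ and $c\in\rrr^n$, put $s\circ c=(s_1c_1,\dots,s_nc_n)$. For a
codeword $c$, we call the coset $s\circ c+\code$ its \emph{$s$-syndrome}. It is
additive in both $s$ and $c$. Let $\one_A$ be the indicator vector of $A$.

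\begin{definition}
A \emph{view} is a subgroup $\Lambda\subseteq\Z^n$ generated by $\one_\cI$ and
a subset of $\Psi$. It is \emph{cheap} if the subgroup
\[
\code^\Lambda=\{c\in\code\;:\;s\circ c\in\code\text{ for all }s\in\Lambda\}
\]
has index less than $N$ in $\code$.
\end{definition}

There are at most $2^{|\Psi|}$ views. The view $\Z\one_\cI$ is cheap. So is
$\Lambda(i)=\Z\one_\cI+\Z\one_{\{i\}}$, for which the index is at most $N_i$.
The view $\Z^n$ is not cheap: its index is the width of the partition into
singletons, which is at least $N$ by Lemma~\ref{lem:small}.

For $v\in\F_2^n$, write $v(A)=\sum_{i\in A}v_i$. For a view $\Lambda$, define
\[
\cA_\Lambda=\{A\subseteq\cI:\one_A\in\Lambda\}\;,\qquad
V_\Lambda=\{\beta\in\F_2^n:\beta(A)=0\text{ for all }A\in\cA_\Lambda\}\;.
\]
Finally, let
\[
P(v)=\eta+\sum_{A\,:\,\bar A\text{ large}}(-1)^{v(A)}\;,\qquad
P^\Lambda(v)=\E_{\beta\in V_\Lambda}P(v+\beta)\;.
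\]
Here and below, averages over finite sets are uniform. Note that
$|P|\le2^{n+1}$.

\begin{lemma}\label{lem:parity}
For every cheap view $\Lambda$ we have $P^\Lambda\ge\eta$. Moreover,
$P^{\Z\one_\cI}=1+\eta$, and $P^{\Lambda(i)}(v)=\eta$ whenever $v_i=1$.
\end{lemma}

\begin{proof}
Let $A_1,\dots,A_p$ be the small members of $\cA_\Lambda$, and let $O$ be the
complement of their union. We first show that $O$ is large. Put
$B_j=A_j\setminus(A_1\cup\dots\cup A_{j-1})$, and let $H_j$ consist of the words
of $\code^\Lambda$ which vanish on $A_1\cup\dots\cup A_j$. The homomorphism
$c\mapsto\one_{A_j}\circ c$ maps $H_{j-1}$ into $\code_{B_j}$ with kernel $H_j$.
Also $H_p\subseteq\code_O$. Therefore
$|\code^\Lambda|\le|\code_O|\prod_j|\code_{B_j}|$, and the partition
$(B_1,\dots,B_p,O)$ has width less than $N$. The sets $B_j$ are small, so $O$ is
large.

Regard sets as vectors over $\F_2$, and let $U$ be the span of $A_1,\dots,A_p$.
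The family $\cA_\Lambda$ is closed under complements, and of two complementary
sets at least one is small. Hence the span of $\cA_\Lambda$ consists of the
members of $U$ and their complements. A member of $U$ is disjoint from $O$, so
it is small and has a large complement.

Averaging over $V_\Lambda$ retains exactly those terms of $P$ for which $A$ lies
in the span of $\cA_\Lambda$. Consequently,
\[
P^\Lambda(v)-\eta=\sum_{A\in U}(-1)^{v(A)}=
\begin{cases}|U|&\text{if }v(A)=0\text{ for all }A\in U,\\
0&\text{otherwise.}\end{cases}
\]
For $\Z\one_\cI$ we have $U=\{\emptyset\}$, and for $\Lambda(i)$ we have
$\{i\}\in U$.
\end{proof}

\section{Construction of a Signed Density}\label{sec:density}

Let $\T=\mathbb R/\Z$ and $\ee(x)=\exp(2\pi\sqrt{-1}\,x)$. Let
\[
G=\{z\in\T^n\;:\;z_1+\dots+z_n=0\}
\]
be the single parity-check code over $\T$. For a view $\Lambda$, let
$\Lambda^\perp\subseteq G$ be the group of all $z$ with $s\cdot z=0$ for every
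$s\in\Lambda$. Integrals and uniform choices on compact groups refer to Haar
probability measure. By character orthogonality, the mean of $\ee(s\cdot z)$
over $z\in\Lambda^\perp$ is $1$ if $s\in\Lambda$, and $0$ otherwise.

We work in $G^\ell$, for a large integer $\ell$. An element $z\in G^\ell$ is a
matrix with rows $z^1,\dots,z^\ell\in G$ and columns $z_1,\dots,z_n\in\T^\ell$.
For $s\in(\Z^n)^\ell$, put $s\cdot z=\sum_a s^a\cdot z^a$. For $x\in\T^\ell$, put
\[
\|x\|=\Bigl(\frac1\ell\sum_{a=1}^\ell|\ee(x^a)-1|^2\Bigr)^{1/2}\;.
\]
This function is even and satisfies the triangle inequality.

A \emph{label} for a cheap view $\Lambda$ is a pair
$(\beta,j)\in V_\Lambda\times\{1,\dots,\ell^4\}$. To each label we shall attach
a point $\sigma_\Lambda(\beta,j)\in(\Lambda^\perp)^\ell$. A \emph{labelling} $t$
selects one label $t_\Lambda=(\beta_\Lambda,j_\Lambda)$ for every cheap view, and
determines
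\[
\sigma(t)=\sum_\Lambda\sigma_\Lambda(t_\Lambda)\in G^\ell\;,\qquad
v(t)=(1,0,\dots,0)+\sum_\Lambda\beta_\Lambda\in\F_2^n\;.
\]

\begin{lemma}\label{lem:labels}
There is an integer $\ell\ge2^{n+1}L/\eta$, depending only on $n$ and $\gamma$,
for which the points $\sigma_\Lambda(\beta,j)$ can be chosen with the following
properties.
\begin{enumerate}
\item For every cheap $\Lambda$, every $\beta\in V_\Lambda$ and every
$s\in\Phi^\ell\setminus\Lambda^\ell$,
\[
\bigl|\E_j\,\ee(s\cdot\sigma_\Lambda(\beta,j))\bigr|\le1/\ell\;.
\]
\item Suppose that labellings $t^{(1)},\dots,t^{(n)}$ satisfy
$\|\sum_i\sigma(t^{(i)})_i\|\le1$. Then, for every cheap $\Lambda$ and every
label $(\beta,j)$, the set
$A(\Lambda,\beta,j)=\{i:t^{(i)}_\Lambda=(\beta,j)\}$ belongs to $\cA_\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all the points independently and uniformly.

In property 1 we average $\ell^4$ independent variables of mean zero and modulus
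one. Hoeffding's inequality, applied to the real and imaginary parts, bounds the
probability of failure by $4\exp(-\ell^2/8)$. There are at most
$2^{|\Psi|+n}|\Phi|^\ell$ triples $(\Lambda,\beta,s)$.

For property 2, fix labellings for which the conclusion is false. The vector
$x=\sum_i\sigma(t^{(i)})_i$ has the independent coordinates
\[
x^a=\sum_{\Lambda,\beta,j}\one_{A(\Lambda,\beta,j)}\cdot
\sigma_\Lambda(\beta,j)^a\;.
\]
The summands are independent, and for at least one of them the indicator vector
is not in $\Lambda$. Hence $\E\,\ee(x^a)=0$, and $|\ee(x^a)-1|^2\in[0,4]$ has
mean $2$. Hoeffding's inequality gives $\Pr(\|x\|\le1)\le\exp(-\ell/8)$. There
are at most $(2^n\ell^4)^{n2^{|\Psi|}}$ choices of the labellings.

Both union bounds depend only on $n$, $\gamma$ and $\ell$, and tend to zero as
$\ell\to\infty$.
\end{proof}

Fix such a choice. Define $\varphi_i:\T^\ell\to\{0,1\}$ by
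\[
\varphi_i(x)=\begin{cases}
0&\text{if }\|x-\sigma(t)_i\|\le1/n\text{ for some $t$ with }v(t)_i=0,\\
1&\text{otherwise.}\end{cases}
\]
Let $F$ be the following product of Fej\'er kernels on $G^\ell$:
\[
F(z)=\prod_{a=1}^\ell\prod_{i=1}^{n-1}\frac1M
\Bigl|\sum_{b=1}^M\ee(bz_i^a)\Bigr|^2\;.
\]
It is a probability density, and a linear combination of the characters
$\ee(s\cdot z)$ with $s\in\Phi^\ell$. Under $F$, the mean of $\ee(z_i^a)$ is
$1-1/M$ for $i<n$, and $(1-1/M)^{n-1}$ for $i=n$. So $\|z_i\|^2$ has mean at most
$2n/M$, and Markov's inequality gives
\begin{equation}\label{eq:fejer}
\Pr_{z\sim F}(\|z_i\|>1/n)\le2n^3/M\le\eta\;.
\end{equation}
Our signed density is
\[
D(z)=\E_t\bigl[P(v(t))\,F(z-\sigma(t))\bigr]\;.
\]
It satisfies $|D|\le\Delta$, where $\Delta=2^{n+1}M^{n\ell}$.

Given a view $\Lambda$ and $s\in(\Z^n)^\ell$, let
\[
D_s(z)=\int_{(\Lambda^\perp)^\ell}D(z+x)\,\ee(-s\cdot x)\,dx\;.
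\]
This is the part of $D$ with frequencies in the coset $s+\Lambda^\ell$. Thus
$D=\sum_sD_s$, where we take one representative $s\in\Phi^\ell$ of each coset
which meets $\Phi^\ell$. Also,
\begin{equation}\label{eq:equiv}
D_s(z+x)=\ee(s\cdot x)\,D_s(z)\qquad\text{for }x\in(\Lambda^\perp)^\ell\;.
\end{equation}

\begin{proposition}\label{prop:density}
\leavevmode
\begin{enumerate}
\item For every $z\in G^\ell$, $\sum_i\varphi_i(z_i)\ge1$.
\item We have $\displaystyle\int_{G^\ell}D(z)\Bigl(\sum_i\varphi_i(z_i)
-\frac1\gamma\Bigr)dz\le-\frac1{2\gamma}$.
\item For every cheap $\Lambda$ we have $D_0\ge0$, and $|D_s|\le D_0/L$
pointwise for all $s\in\Phi^\ell\setminus\Lambda^\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
\leavevmode
\begin{enumerate}
\item Suppose that every $\varphi_i(z_i)$ is zero, with witness $t^{(i)}$. Since
$\sum_iz_i=0$, we have $\|\sum_i\sigma(t^{(i)})_i\|\le1$. By
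Lemma~\ref{lem:labels} and the definition of $V_\Lambda$,
\[
\sum_iv(t^{(i)})_i=1+\sum_{\Lambda,\beta,j}\beta\bigl(A(\Lambda,\beta,j)\bigr)=1
\]
in $\F_2$. But every term on the left is zero.

\item Averaging first over the label of $\Z\one_\cI$ gives
$\int D=\E_tP(v(t))=1+\eta$. Next,
\[
\int D(z)\varphi_i(z_i)\,dz=\E_t[P(v(t))\psi(t)]\;,\qquad
\psi(t)=\int F(z)\varphi_i(\sigma(t)_i+z_i)\,dz\;.
\]
Every point of $(\Lambda(i)^\perp)^\ell$ has zero $i$-th column. So $\psi(t)$
does not depend on the label of $\Lambda(i)$, and we may replace $P$ by
$P^{\Lambda(i)}$. The variable $P^{\Lambda(i)}(v(t))$ is positive and has mean
$1+\eta$. If $v(t)_i=1$, it equals $\eta$, and $\psi(t)\le1$. If $v(t)_i=0$, then
$\psi(t)\le\eta$ by~(\ref{eq:fejer}). Hence
$\int D\varphi_i\le\eta+(1+\eta)\eta\le3\eta$. The claim follows from
$3n\eta=1/(2\gamma)$.

\item Define $F_s$ from $F$ as $D_s$ was defined from $D$. Then $F_s$
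satisfies~(\ref{eq:equiv}), and $|F_s|\le F_0$ because $F\ge0$. The point
$\sigma'=\sigma(t)-\sigma_\Lambda(t_\Lambda)$ does not depend on $t_\Lambda$, and
\[
D_s(z)=\E_t\bigl[P(v(t))\,\ee(-s\cdot\sigma_\Lambda(t_\Lambda))\,
F_s(z-\sigma')\bigr]\;.
\]
For $s=0$, average first over $\beta_\Lambda$. Lemma~\ref{lem:parity} gives
$D_0(z)\ge\eta\,\E_tF_0(z-\sigma')$. For $s\in\Phi^\ell\setminus\Lambda^\ell$,
average first over $j_\Lambda$, on which $v(t)$ does not depend.
Lemma~\ref{lem:labels} gives
$|D_s(z)|\le(2^{n+1}/\ell)\,\E_tF_0(z-\sigma')$. Finally,
$2^{n+1}/\ell\le\eta/L$. \qedhere
\end{enumerate}
\end{proof}

\section{Lower Bound for Maximum-Likelihood Decoding}\label{sec:lower}

In this section, we transfer the signed density to the code. Let $\code^\perp$
be the group of tuples $h=(h_1,\dots,h_n)$ of additive homomorphisms
$h_i:\rrr\to\T$ such that $h(x)=\sum_ih_i(x_i)$ vanishes on $\code$. This is the
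character group of $\rrr^n/\code$. Hence $\E_{h\in\code^\perp}\ee(h(x))$ is $1$
for $x\in\code$, and $0$ otherwise.

Choose $h^1,\dots,h^\ell\in\code^\perp$ and $\zeta\in G^\ell$ independently and
uniformly, and put $\omega=(h^1,\dots,h^\ell,\zeta)$. Define
$z_\omega:\code\to G^\ell$, a cost $\lambda^\omega$ and a weight $D^\omega$ by
\begin{gather*}
z_\omega(c)_i^a=h_i^a(c_i)+\zeta_i^a\;,\\
\lambda^\omega_i(\alpha)=\varphi_i\bigl((h_i^a(\alpha)+\zeta_i^a)_{a=1}^\ell\bigr)\;,
\qquad D^\omega(c)=D(z_\omega(c))\;.
\end{gather*}
For each $c$, the point $z_\omega(c)$ is uniform on $G^\ell$. By
Proposition~\ref{prop:density}, we have $1\le\lambda^\omega\le n$ on $\code$, and
\begin{equation}\label{eq:negative}
\E_\omega\E_{c\in\code}\bigl[(\lambda^\omega(c)-1/\gamma)D^\omega(c)\bigr]
\le-\frac1{2\gamma}\;.
\end{equation}

\begin{definition}
A nonempty set $B\subseteq\code$ is \emph{$(\Lambda,p)$-spread} if
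\begin{itemize}
\item for every $s\in\Lambda$, all words of $B$ have the same $s$-syndrome;
\item for every $s\in\Psi\setminus\Lambda$, at most $p|B|$ words of $B$ have any
given $s$-syndrome.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:spread}
If $\Lambda$ is cheap and $B$ is $(\Lambda,p)$-spread, then
\[
\Pr_\omega\bigl(\E_{c\in B}D^\omega(c)<0\bigr)\le(|\Phi|^{3\ell}p)^J\;.
\]
\end{lemma}

\begin{proof}
Put $\hat B(s)=\E_{c\in B}\,\ee\bigl(\sum_ah^a(s^a\circ c)\bigr)$. Fix $c_0\in B$
and let $z_0=z_\omega(c_0)$. For every $c\in B$ we have
$z_\omega(c)-z_0\in(\Lambda^\perp)^\ell$. By~(\ref{eq:equiv}) and
Proposition~\ref{prop:density},
\[
\E_{c\in B}D^\omega(c)\ge D_0(z_0)\Bigl(1-\frac1L\sum_s|\hat B(s)|\Bigr)\;,
\]
where $s\in\Phi^\ell$ runs over representatives of the nonzero cosets of
$\Lambda^\ell$ which meet $\Phi^\ell$. Call $s$ \emph{heavy} if
$|\hat B(s)|\ge|\Phi|^{-\ell}$. Each term of the sum is at most $1$, and the terms
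which are not heavy contribute at most $1$ in total. So if the left side is
negative, there are more than $L-1$ heavy representatives.

Call a sequence $s_1,\dots,s_J\in\Phi^\ell$ \emph{triangular} if for each $j$
there are row indices $a,b$ such that
\begin{equation}\label{eq:tri}
s_{j'}^a=s_{j'}^b\quad\text{for all }j'<j\;,\qquad s_j^a-s_j^b\notin\Lambda\;.
\end{equation}
Any set of more than $L-1$ representatives contains such a sequence. Indeed,
given $s_1,\dots,s_{j-1}$, divide the row indices $a$ into at most $|\Phi|^{j-1}$
classes according to $(s_1^a,\dots,s_{j-1}^a)$. At most
$|\Phi|^{|\Phi|^{j-1}}\le L-1$ representatives $s$ have $s^a+\Lambda$ constant on
each class. Any other representative can serve as $s_j$.

Now fix a triangular sequence, an index $j$, and $a,b$ as in~(\ref{eq:tri}).
Replace $(h^a,h^b)$ by $(h^a+h,h^b-h)$, where $h\in\code^\perp$ is uniform and
independent of $\omega$. This preserves the law of $\omega$, and leaves
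$\hat B(s_{j'})$ unchanged for $j'<j$. For fixed $\omega$, expand the square of
the new value of $|\hat B(s_j)|$ and use orthogonality. This gives
\[
\E_h|\hat B(s_j)|^2\le
\Pr_{c,c'\in B}\bigl((s_j^a-s_j^b)\circ(c-c')\in\code\bigr)\le p\;,
\]
since $s_j^a-s_j^b\in\Psi\setminus\Lambda$. By Markov's inequality,
\[
\Pr(s_1,\dots,s_j\text{ are heavy})\le
|\Phi|^{2\ell}p\cdot\Pr(s_1,\dots,s_{j-1}\text{ are heavy})\;.
\]
Iterate this bound, and sum over the at most $|\Phi|^{\ell J}$ triangular
sequences.
\end{proof}

Write $x^-=\max\{-x,0\}$. Put $R=|\Phi|^{3\ell|\Psi|}$ and $\Xi=2R\Delta$. These
constants depend only on $n$ and $\gamma$.

\begin{proposition}\label{prop:one}
For every function $u:\code\to[0,1]$,
\[
\E_\omega\Bigl[\bigl(\E_{c\in\code}\,u(c)D^\omega(c)\bigr)^-\Bigr]\le\Xi/N\;.
\]
\end{proposition}

\begin{proof}
The left side is convex in $u$, so we may assume that $u$ is the indicator of a
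set.

Let $B_0\subseteq\code$ be any nonempty set, of density $\mu=|B_0|/|\code|$. We
claim that $B_0$ has a $(\Lambda,p)$-spread subset, where $\Lambda$ is cheap and
$p^{|\Psi|}\le1/(N\mu)$. Start with $\Lambda_0=\Z\one_\cI$. As long as $\Lambda_j$
is cheap, we have $\Lambda_j\ne\Z^n$, so $\Psi\setminus\Lambda_j$ is nonempty.
Choose $s\in\Psi\setminus\Lambda_j$ and an $s$-syndrome so as to maximize the
fraction $p_j$ of words of $B_j$ having that syndrome. Let $B_{j+1}$ consist of
these words, and put $\Lambda_{j+1}=\Lambda_j+\Z s$. By construction, $B_j$ is
$(\Lambda_j,p_j)$-spread.

The process stops at some index $1\le j^*\le|\Psi|$. The set $B_{j^*}$ lies in a
coset of $\code^{\Lambda_{j^*}}$, and $\Lambda_{j^*}$ is not cheap. Hence
$\mu\prod_{j<j^*}p_j\le1/N$. The stage $j<j^*$ with the least $p_j$ proves the
claim. By Lemma~\ref{lem:spread} and $J=2|\Psi|$, the sum of $D^\omega$ over this
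subset is negative with probability at most $\min\{1,(R/(N\mu))^2\}$.

Starting from the support of $u$, repeatedly remove such a subset from what
remains. Let $\mu_0>\mu_1>\cdots$ be the densities of the remaining sets, ending
with $0$. Since $|D|\le\Delta$ and $x\mapsto x^-$ is subadditive, the quantity to
be bounded is at most
\begin{align*}
\Delta\sum_j(\mu_j-\mu_{j+1})\min\Bigl\{1,\frac{R^2}{N^2\mu_j^2}\Bigr\}
&\le\Delta\int_0^\infty\min\Bigl\{1,\frac{R^2}{N^2\mu^2}\Bigr\}d\mu\\
&=\frac{2R\Delta}N\;.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Consider a $\gamma$-approximate formulation of $\code$ of size $r$. By
Lemma~\ref{lem:farkas},
\[
\lambda^\omega-1/\gamma=\sum_{u\in\mathcal U}y_u(\omega)\,u\;,\qquad
0\le y_u(\omega)\le n\;.
\]
Only finitely many costs $\lambda^\omega$ occur, so the coefficients may be
chosen measurably. Multiply by $D^\omega$ and average over $c$ and $\omega$.
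By~(\ref{eq:negative}) and Proposition~\ref{prop:one},
\[
\frac1{2\gamma}\le(r+1)\,\frac{n\,\Xi}N\;.
\]
Since $r\ge1$ by~(\ref{eq:leaf}), the theorem holds with
$\varepsilon(n,\gamma)=1/(4\gamma n\Xi)$.
\end{proof}

The proof uses only costs whose symbol values $\lambda_i(\alpha)$ are $0$ or $1$.

\section{Lower Bound for the Relaxed Decoder}

We now let the block length grow. Let $\mathcal H$ be an $m\times n$ parity-check
matrix over $\rrr$. Denote by $\cI_j$ the support of row $j$, and by $\code_j$
the single parity-check code which this row defines on $\cI_j$. The decoder
of~\cite{FSBG} minimizes the cost over
\[
\cQ=\{f\;:\;(f_i)_{i\in\cI_j}\in\cK(\code_j)\text{ for }j=1,\dots,m\}\;,
\]
where we have projected out its auxiliary variables.

\begin{theorem}\label{thm:ldpc}
For all $d\ge3$ and $\gamma\ge1$ there is $\varepsilon'(d,\gamma)>0$ with the
following property. Suppose that the nonzero entries of $\mathcal H$ are units,
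its row weights lie between $3$ and $d$, its column weights lie between $1$ and
$d$, and its Tanner graph has no $4$-cycle. Then
\[
\varepsilon'(d,\gamma)\,mq^2\;\le\;\lp_\gamma(\cQ)\;\le\;2d\,mq^2\;.
\]
\end{theorem}

The least size of an LP is not additive over products of polytopes in
general~\cite{Liu}, so we cannot simply add the bounds for the individual checks.
We show instead that one inequality can do the work of only a bounded number of
local ones.

\begin{proof}
For nonempty $A\subseteq\cI_j$, the code $\code_j$ has $q^{|A|-1}$ words supported
in $A$. So in every cubic tree $N_v=q^2$ at internal vertices and $N_i=q$ at
leaves. The upper bound, whose order is known from~\cite{FSBG2}, follows by
applying Theorem~\ref{thm:main} to each check. Moreover,
Sections~\ref{sec:views}--\ref{sec:lower} apply to each $\code_j$ with $N=q^2$.
Denote the resulting costs and weights by $\lambda^{j,\omega}$ and $D^{j,\omega}$.
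Let $\Delta$ and $\Xi$ be the maxima of the earlier constants over the lengths
$3,\dots,d$.

\emph{Step 1: independent checks.} Each row support meets at most $d^2$ row
supports, including itself. We may therefore choose greedily a set $\mathcal J$
of $m'\ge m/d^4$ rows such that no row support meets two of the chosen supports.

Take any local codewords $c^j\in\code_j$, $j\in\mathcal J$. Let $f_i$ be the
corresponding point mass on the chosen supports, and the uniform distribution
elsewhere. As there are no $4$-cycles, any other check contains at most one fixed
symbol, and at least two symbols which are not fixed. The uniform distribution on
its local codewords which agree with the fixed symbol, if any, has uniform
marginals at the other symbols. Hence $f\in\cQ$.

Apply Lemma~\ref{lem:farkas} to a formulation of $\cQ$ of size $r$, with
$\mathcal Y\cong\prod_{j\in\mathcal J}\code_j$ the set of these points. The cost
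$\lambda^{j,\omega}$, extended by zero outside $\cI_j$, is at least $1$ on $\cQ$.
Therefore
\begin{equation}\label{eq:sum}
\lambda^{j,\omega}(c^j)-1/\gamma=\sum_{u\in\mathcal U}y_u(j,\omega)\,u\;,
\qquad 0\le y_u(j,\omega)\le d\;.
\end{equation}
Write $\mu_u>0$ for the mean of $u$ on $\mathcal Y$. Averaging~(\ref{eq:sum})
gives
\begin{equation}\label{eq:mass}
\sum_{u\in\mathcal U}y_u(j,\omega)\,\mu_u\le d\;.
\end{equation}
Choose one symbol in each chosen check, and consider the indicator that it is
nonzero. These $m'$ costs and the constant $1$ are linearly independent on
$\mathcal Y$, so Lemma~\ref{lem:farkas} also gives $r\ge m'$. This proves the
theorem when $q^2<8\gamma d\,\Xi$. Assume from now on that
$q^2\ge8\gamma d\,\Xi$, and put $\theta=1/(8\gamma d\Delta)$.

\emph{Step 2: one inequality.} Fix $u\in\mathcal U$, and put $\mu=\mu_u$ and
$\delta=\ln(1/\mu)$. Let $u_j$ be the conditional mean of $u$ given $c^j$, and let
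\[
\delta_j=\E\bigl[(u_j/\mu)\ln(u_j/\mu)\bigr]\;.
\]
Relative entropy with respect to a product measure is superadditive, and
$u/\mu\le1/\mu$. Hence $\sum_j\delta_j\le\delta$.

Call $j$ \emph{active} for $u$ if $\delta_j>\theta^2/2$. If $j$ is not active, let
$\tilde u_j$ be the constant $\mu$. If $j$ is active, let
\[
\tilde u_j=\min\{u_j,b_{u,j}\}\;,\qquad
b_{u,j}=\min\bigl\{1,\;\mu\exp((\delta_j+1)/\theta)\bigr\}\;.
\]
In both cases,
\begin{equation}\label{eq:close}
\E|u_j-\tilde u_j|\le\theta\mu\;.
\end{equation}
In the first case this is Pinsker's inequality. In the second, $x\ln x\ge-1$ shows
that the positive part of $(u_j/\mu)\ln(u_j/\mu)$ has mean at most $\delta_j+1$.
So the density $u_j/\mu$ puts mass at most $\theta$ on the set where its logarithm
exceeds $(\delta_j+1)/\theta$, which gives~(\ref{eq:close}).

At most $2/\theta$ indices have $\delta_j>\theta\delta/2$. There are at most
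$2\delta/\theta^2$ other active indices, and each has
$b_{u,j}\le\exp(1/\theta-\delta/2)$. Since $\delta\exp(-\delta/2)\le1$,
\begin{equation}\label{eq:active}
\sum_{j\text{ active}}b_{u,j}\le K\;,\qquad\text{where}\quad
K=\frac2\theta+\frac{2\exp(1/\theta)}{\theta^2}\;.
\end{equation}

\emph{Step 3: summation.} Multiply~(\ref{eq:sum}) by $D^{j,\omega}(c^j)$ and
average over $\mathcal Y$ and $\omega$. In this average, $u$ may be replaced by
$u_j$. By~(\ref{eq:mass}) and~(\ref{eq:close}), replacing every $u_j$ by
$\tilde u_j$ changes the result by at most $d\theta\Delta$. The terms for which $j$
is not active then add up, for each $\omega$, to a constant function between $0$
and $d$. Apply Proposition~\ref{prop:one} to the constant $1$, and to
$\tilde u_j/b_{u,j}$ for each active term. With~(\ref{eq:negative}), we obtain
\[
\frac1{2\gamma}\le d\theta\Delta+\frac{d\,\Xi}{q^2}
+\frac{d\,\Xi}{q^2}\sum_{u\,:\,j\text{ active for }u}b_{u,j}\;.
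\]
The first two terms on the right add up to at most $1/(4\gamma)$. Summing over
$j\in\mathcal J$ and using~(\ref{eq:active}) gives
$m'/(4\gamma)\le(r+1)Kd\,\Xi/q^2$. Since $m'\ge m/d^4$ and $r\ge1$, the theorem
follows.
\end{proof}

In particular, under the hypotheses of the theorem and for fixed $d$, no
relaxation of $\cQ$ with $o(q^2)$ inequalities per check approximates its optimum
within a fixed factor for all costs.

\section{Examples}\label{sec:ex}

In the first three examples, the length and $\gamma$ are fixed and $q$ grows.

\emph{MDS codes.} An $[n,k]$ MDS code has treewidth
$\min\{k,n-k+1\}$~\cite[Theorem 5]{KT}. Hence every such code, and in particular
every Reed--Solomon code, has
\[
\lp_\gamma(\code)=\Theta\bigl(q^{\min\{k,n-k+1\}}\bigr)\;.
\]

\emph{The Golay code.} Consider the $[11,6,5]$ ternary Golay code simulated
in~\cite{FSBG}, and read its parity-check matrix over $\F_q$, where $q$ is a power
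of $3$. The numbers $\dim\code_A$ do not depend on $q$. Every cubic tree has an
internal vertex whose three parts have size at most $5$, so that
$\dim\code_A\le1$ for each part. At most one of these parts supports a nonzero
codeword. Indeed, two disjoint words of weight $5$ would extend to words of the
self-dual $[12,6,6]$ code whose supports meet in exactly one position. Thus
$\kappa\ge5$.

For the reverse inequality, list the support of a word of weight $5$ first. Take
the tree whose internal vertices induce the partitions
$(\{1,\dots,i-1\},\{i\},\{i+1,\dots,11\})$, $2\le i\le10$. Any six positions
support a nonzero codeword, so each of these partitions has width at most $q^5$.
Therefore $\lp_\gamma(\code)=\Theta(q^5)$.

\emph{A single check.} For the code $c_1+c_2+c_3=0$ over $\Z_q$, we have
$\lp_\gamma(\code)=\Theta(q^2)$. ML decoding of this code reduces to a
$(\min,+)$-convolution. For polynomially bounded integer costs, this can now be
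computed in time $O(q^{2-\epsilon})$ for some $\epsilon>0$~\cite{AV}. So an
algorithm can beat the trellis exponent here, while the size of an LP cannot.

\emph{Dependence on the length.} The binary cut-set codes of square grids have
treewidth $\Omega(\sqrt n)$, but their codeword polytopes have formulations of
polynomial size~\cite{Barahona}. Hence any constant which is valid in
Theorem~\ref{thm:main} for all rings satisfies
$\varepsilon(n,\gamma)\le2^{-\Omega(\sqrt n)}$.

\begin{thebibliography}{99}

\bibitem{AFHMS} P.~Aboulker, S.~Fiorini, T.~Huynh, M.~Macchia, J.~Seif,
``Extension complexity of the correlation polytope,'' arXiv:1806.00541.

\bibitem{AV} J.~Alman, V.~Vassilevska Williams, ``Truly subquadratic 3SUM and
truly subcubic APSP via triangles in sparse lopsided graphs,'' arXiv:2610.06783.

\bibitem{AMNT} O.~Amini, F.~Mazoit, N.~Nisse, S.~Thomass\'e, ``Submodular
partition functions,'' \emph{Discrete Math.}, vol.~309, 2009.

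\bibitem{Barahona} F.~Barahona, ``On cuts and matchings in planar graphs,''
\emph{Math. Program.}, vol.~60, 1993.

\bibitem{BPZ} G.~Braun, S.~Pokutta, D.~Zink, ``Affine reductions for LPs and
SDPs,'' \emph{Math. Program.}, vol.~173, 2019.

\bibitem{CLRS} S.~O.~Chan, J.~R.~Lee, P.~Raghavendra, D.~Steurer, ``Approximate
constraint satisfaction requires large LP relaxations,'' \emph{J. ACM}, vol.~63,
2016.

\bibitem{DF} D.~Declercq, M.~Fossorier, ``Decoding algorithms for nonbinary LDPC
codes over GF($q$),'' \emph{IEEE Trans. Commun.}, vol.~55, 2007.

\bibitem{FMP} Y.~Faenza, G.~Mu\~noz, S.~Pokutta, ``New limits of treewidth-based
tractability in optimization,'' arXiv:1807.02551.

\bibitem{FWK} J.~Feldman, M.~J.~Wainwright, D.~R.~Karger, ``Using linear
programming to decode binary linear codes,'' \emph{IEEE Trans. Inform. Theory},
vol.~51, 2005.

\bibitem{FSBG} M.~F.~Flanagan, V.~Skachek, E.~Byrne, M.~Greferath,
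``Linear-programming decoding of non-binary linear codes,'' arXiv:0707.4360.

\bibitem{FSBG2} M.~F.~Flanagan, V.~Skachek, E.~Byrne, M.~Greferath,
``Linear-programming decoding of nonbinary linear codes,'' \emph{IEEE Trans.
Inform. Theory}, vol.~55, 2009; arXiv:0804.4384.

\bibitem{Forney} G.~D.~Forney, Jr., ``Codes on graphs: constraint complexity of
cycle-free realizations of linear codes,'' \emph{IEEE Trans. Inform. Theory},
vol.~49, 2003.

\bibitem{GJW} M.~G\"o\"os, R.~Jain, T.~Watson, ``Extension complexity of
independent set polytopes,'' \emph{SIAM J. Comput.}, vol.~47, 2018.

\bibitem{GLMWZ} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, D.~Zuckerman,
``Rectangles are nonnegative juntas,'' \emph{SIAM J. Comput.}, vol.~45, 2016.

\bibitem{Grigoriev} D.~Grigoriev, ``Linear lower bound on degrees of
Positivstellensatz calculus proofs for the parity,'' \emph{Theoret. Comput.
Sci.}, vol.~259, 2001.

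\bibitem{HY} J.~Honda, H.~Yamamoto, ``Fast linear-programming decoding of LDPC
codes over GF($2^m$),'' \emph{Proc. ISITA}, 2012.

\bibitem{Kashyap} N.~Kashyap, ``On minimal tree realizations of linear codes,''
\emph{IEEE Trans. Inform. Theory}, vol.~55, 2009.

\bibitem{KT} N.~Kashyap, A.~Thangaraj, ``The treewidth of MDS and Reed--Muller
codes,'' arXiv:1102.2734.

\bibitem{KMR} P.~K.~Kothari, R.~Meka, P.~Raghavendra, ``Approximating rectangles
by juntas and weakly-exponential lower bounds for LP relaxations of CSPs,''
\emph{Proc. STOC}, 2017.

\bibitem{Liu} M.~Liu, ``Unbounded savings in the extension complexity of
Cartesian products,'' arXiv:2611.33631.

\bibitem{LD} X.~Liu, S.~C.~Draper, ``ADMM LP decoding of non-binary LDPC codes in
$\F_{2^m}$,'' arXiv:1409.5141.

\bibitem{LMT} L.~Lyaudet, F.~Mazoit, S.~Thomass\'e, ``Partitions versus sets: a
case of duality,'' \emph{European J. Combin.}, vol.~31, 2010.

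\bibitem{NN} J.~Naor, M.~Naor, ``Small-bias probability spaces: efficient
constructions and applications,'' \emph{SIAM J. Comput.}, vol.~22, 1993.

\bibitem{PP} N.~Pelleriti, S.~Pokutta, ``Exponential lower bounds for linear and
semidefinite formulations and their approximations via bounded independence,''
arXiv:2612.35578.

\bibitem{RH} E.~Rosnes, M.~Helmling, ``Adaptive linear programming decoding of
nonbinary linear codes over prime fields,'' arXiv:1708.06959.

\bibitem{WJ} M.~J.~Wainwright, M.~I.~Jordan, ``Graphical models, exponential
families, and variational inference,'' \emph{Found. Trends Mach. Learn.}, vol.~1,
2008.

\bibitem{Y} M.~Yannakakis, ``Expressing combinatorial optimization problems by
linear programs,'' \emph{J. Comput. System Sci.}, vol.~43, 1991.

\end{thebibliography}

\end{document}
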